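# Convex Optimization with Sampled Hessians: Tight Bounds and the Limits of Sample Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much unbiased Hessian samples can help a method that has exact gradients. Let the samples have mean-square spectral error at most $\sigma^2$. For convex quadratics on $\mathbb R^n$ with a minimizer within distance $R$, the smallest error attainable with constant probability from $N$ gradients and $M\ge N$ samples is, up to absolute constants,
$$\frac{\sigma R^2}{N^2}\sqrt{\frac{\min\{N,\ln n\}}{M}},$$
provided that $N\ge12$ and $n\ge(30N)^6$. The lower bound holds for all randomized methods, with unlimited memory and computation. Hence averaging or reusing samples cannot improve the order of the best dimension-free guarantee. For convex functions with $\gamma$-Lipschitz Hessians, we give a method that draws $s+1$ samples per iteration and then discards them. With high probability it attains ${\cal O}(\sigma R^2/(\sqrt s\,T^2)+\gamma R^3/T^{7/2})$ after $T$ iterations in every dimension, and the first term matches our lower bound. We also prove a lower bound for finite sums of convex quadratics when at most half of the components are inspected, however they are chosen.

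**Keywords:** convex optimization, subsampled Newton methods, Hessian averaging, oracle complexity, accelerated methods.

## 1. Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is convex, has a minimizer $x_*$ with $\|x_0-x_*\|\le R$, and satisfies
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\gamma\|x-x'\|\quad\forall x,x'\in\mathbb R^n.\tag{1.2}$$
Values and gradients are exact, but the Hessian can only be sampled.

**Assumption 1.** A sample at $x$ is a symmetric random matrix $H$, drawn independently of the past, with $\mathbb EH=\nabla^2f(x)$ and $\mathbb E\|H-\nabla^2f(x)\|^2\le\sigma^2$, where $\sigma>0$.

Ghadimi, Liu and Zhang (2017) showed that accelerated cubic regularization with Hessian errors of size $\mu$ converges at the rate ${\cal O}(\mu R^2/T^2+\gamma R^3/T^3)$. For finite sums with bounded component Hessians, they meet this error level by drawing on the order of $(\sigma/\mu)^2\ln n$ new samples at every iteration. They also observed that far fewer samples suffice in practice. The second term of their rate has since been improved to $T^{-7/2}$ (Chen et al., 2026; Agafonov et al., 2026).

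The first term is usually regarded as optimal. However, the lower bounds behind this view use an oracle that says nothing about the true Hessian, such as a fixed multiple of the identity (Agafonov et al., 2024; Chen et al., 2026). Such an oracle is biased, so these bounds do not apply to subsampling.

The distinction matters, because unbiased samples can be accumulated. Hessian averaging converges superlinearly with a fixed batch size (Na et al., 2023; Jiang et al., 2024). Reusing samples in variance reduction saves, up to logarithms, a factor equal to the number of outer iterations (Jin et al., 2025). We ask what the best possible use of the samples is, and whether such gains are available in the classical dimension-free model of oracle complexity.

### 1.1 Our contribution

First, we prove lower bounds for unbiased samples that apply to every randomized method (Theorems 1 and 2). In high enough dimension, $N$ gradients and $sN$ samples leave an error $\Omega(\sigma R^2/(\sqrt s\,N^2))$ on convex quadratics. On $\lambda$-strongly convex quadratics they leave a relative error of at least $\frac1{12}\exp(-{\cal O}(1)N(\lambda\sqrt s/\sigma)^{1/2})$. Thus no dimension-free guarantee with a fixed batch size is superlinear. The bounds persist for uniformly bounded noise, in a larger dimension.

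Second, we give a matching dimension-free method for problem (1.1) (Theorem 3). It does not average the sampled matrices, since this need not reduce their spectral error in high dimension. After $T$ iterations with batch size $s+1$, its error is, with high probability,
$${\cal O}(1)\left\{\frac{\sigma R^2}{\sqrt s\,T^2}+\frac{\gamma R^3}{T^{7/2}}\right\}.$$

Finally, we determine the role of the dimension for quadratics (Theorem 4). When $M\ge N\ge12$ and $n\ge(30N)^6$, the minimax error is that of a Hessian with deterministic error
$$\mu\asymp\sigma\sqrt{\min\{N,\ln n\}/M}.$$
In this range, the total sample count $(\sigma/\mu)^2N\ln n$ of Ghadimi et al. (2017) can be replaced by $(\sigma/\mu)^2\min\{N,\ln n\}$, and no method can do better. For strongly convex sums of convex quadratics the corresponding quantity is $L\min\{N,\ln n\}/M$, where $L$ bounds the curvature of the components. This holds when at most half of the components are inspected, $n$ exceeds a polynomial threshold, and the quantity is at least $\lambda$.

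### 1.2 Other related works

The closest lower bound is that of Arjevani and Shamir (2017) for second-order methods on finite sums. It restricts a method to certain linear-algebraic operations on its most recent Hessians. They already use exponential dimension to defeat an adaptive choice of components. We impose no structural restriction, and we count full gradients and inspected components separately, as Jin et al. (2025) do. Recent optimal second-order methods for finite sums (Tsedenov and Kovalev, 2026) charge for every component query, which is a different model.

Our lower bounds use the Chebyshev extremal problem, as in Nemirovski (1992). They also use the reduction of matrix-vector algorithms to block Krylov spaces (Chewi et al., 2024); see Dereziński et al. (2026) and Shamir (2026) for randomized first-order lower bounds.

The coupon-collector effect behind the factor $\ln n$ in matrix concentration is well known (Tropp, 2015). By itself it says little about optimization, because the directions that the samples miss carry an exponentially small part of the solution. The new observation is that the missed fraction, as a function of the eigenvalue, dominates the square of a low-degree polynomial. Its smallness is therefore worth only a few extra gradient steps.

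The outer loop of our method follows Monteiro and Svaiter (2013), with the damping of Carmon et al. (2022). The inner loop is a preconditioned form of the recursion of Agarwal et al. (2017), with the averaging of Polyak and Juditsky (1992).

### 1.3 Notation

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|x\|_\Theta^2=\langle\Theta x,x\rangle$. The coordinate vectors are $e_k$. The symbols $c$, $C$ and ${\cal O}(1)$ denote positive absolute constants. A point $x$ is an $\epsilon$-solution if $f(x)-f(x_*)\le\epsilon$.

An *$(N,M)$-method* is any measurable randomized procedure that evaluates $(f,\nabla f)$ at no more than $N$ points, draws no more than $M$ samples, and returns a point $\hat x$. All of its choices may be adaptive.

## 2. Lower bounds under sampled Hessians

In this section $x_0=0$ and all functions are quadratic, so (1.2) holds for every $\gamma\ge0$. Besides Assumption 1, we use the following model.

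**Assumption 2.** We have $f=\frac1m\sum_{i=1}^mf_i$ with $\lambda I\preceq\nabla^2f_i\preceq(\lambda+L)I$. In place of $M$ samples, the method receives complete descriptions of $M$ components. Their index set may be chosen by an adviser who sees the instance and the method's random seed, and who communicates only this set.

The adviser covers uniform sampling, importance sampling, and any adaptive choice of components.

Fix integers $N,K\ge1$ and reals $\lambda,\mu,R>0$, and put
$$q=N+K+1.$$
We begin with the polynomial estimate on which the lower bounds rest.

**Lemma 1.** There are rationals $0\le u_0<\dots<u_q\le1$ and positive weights $\omega_j$ with sum one such that the following holds for $a_j=\lambda+\mu u_j$. Every polynomial $r$ with $\deg r\le N+1$ and $r(0)=1$ satisfies
$$\sum_{j=0}^q\omega_je^{-Ku_j}r(a_j)^2\ge\exp\big(-4q\sqrt{\lambda/\mu}\big).\tag{2.1}$$

*Proof.* Let $\ell_j$ be the Lagrange basis of the nodes $a_j$. Put $\Lambda=\sum_j|\ell_j(0)|$ and $\omega_j=|\ell_j(0)|/\Lambda$. If $\deg p\le q$, then $p(0)=\sum_j\ell_j(0)p(a_j)$. The Cauchy–Schwarz inequality gives
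$$p(0)^2\le\Lambda^2\sum_j\omega_jp(a_j)^2.\tag{2.2}$$

First take $u_j=(1-\cos(j\pi/q))/2$. The sign of $\ell_j(0)$ is $(-1)^j$. This is also the value at $a_j$ of $T_q(1-2(a-\lambda)/\mu)$, where $T_q$ is the Chebyshev polynomial. Hence
$$\Lambda=T_q(1+2\lambda/\mu)=\cosh\big(2q\operatorname{arsinh}\sqrt{\lambda/\mu}\big)<\exp\big(2q\sqrt{\lambda/\mu}\big).$$
By continuity, this strict bound on $\Lambda$ persists for nearby rational $u_j\in[0,1]$.

Now apply (2.2) to
$$p(a)=r(a)\Big(1-\frac{a-\lambda}{2\mu}\Big)^K.$$
This polynomial has degree at most $q$ and $p(0)\ge1$. Moreover, $p(a_j)^2=r(a_j)^2(1-u_j/2)^{2K}\le r(a_j)^2e^{-Ku_j}$, which proves (2.1). ∎

We now define the hard functions. Give each coordinate $k$ a label $j(k)\in\{0,\dots,q\}$, so that label $j$ occurs $n_j\ge\lfloor n/(q+1)\rfloor$ times. Let
$$D=\operatorname{diag}(a_{j(k)}),\qquad y_k=\Big(\frac{2\Delta_0\,\omega_{j(k)}}{a_{j(k)}n_{j(k)}}\Big)^{1/2},$$
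where $\Delta_0$ is chosen so that $\|y\|=R$. For an orthogonal matrix $U$, set
$$Q=UDU^\top,\qquad b=UDy,\qquad f(x)=\tfrac12\langle Qx,x\rangle-\langle b,x\rangle.\tag{2.3}$$
Then $x_*=Uy$ and $f(0)-f(x_*)=\Delta_0$. Given $b$, one product with $Q$ determines a value and a gradient of $f$.

For a set $B$ of coordinates, define
$$\operatorname{err}_B(x)=\frac1{2\Delta_0}\sum_{k\in B}D_{kk}(U^\top x-y)_k^2.$$
This quantity is additive over disjoint sets. On the full set it equals the relative error $[f(x)-f(x_*)]/\Delta_0$.

The next lemma bounds the error on a set of coordinates that the samples do not tell apart.

**Lemma 2.** Fix a set $B$, and let $B_j$ consist of its coordinates with label $j$. Suppose that, for some $\beta>0$,
$$|B_j|\ge\beta n_je^{-Ku_j}\quad\forall j,\qquad d:=\beta e^{-K}\Big\lfloor\frac n{q+1}\Big\rfloor\ge6(N+1).\tag{2.4}$$
Let $U$ be Haar distributed. Consider a method that knows $b$ and the columns $Ue_k$ for $k\notin B$, and that makes $N$ products with $Q$. With probability at least $1-(q+1)e^{-d/10}$, its output satisfies
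$$\operatorname{err}_B(\hat x)\ge\frac\beta2\exp\big(-4q\sqrt{\lambda/\mu}\big).$$

*Proof.* Fix the random seed. For a query $x$, we reveal $U^\top x$ and then $U(DU^\top x)$. We treat $\hat x$ as query number $N+1$ and reveal only $U^\top\hat x$.

At every moment, the history specifies $U$ on a subspace $E$. Initially $E$ is spanned by $Dy$ and the $e_k$ with $k\notin B$. Each query is a function of the history. By induction and invariance of Haar measure, given the history, $U$ is a uniformly random isometry from $E^\perp$ onto $(UE)^\perp$.

Write query $t$ as $x=Uv+x^\perp$, with $v\in E$ and $x^\perp\perp UE$. If $x^\perp\neq0$, the direction $\xi$ of $U^\top x^\perp$ is uniform on the unit sphere of $E^\perp$. In that case set $z_t=z'+\chi\xi$. Here $z'$ is standard Gaussian in $E$, $\chi$ is a chi variable with $\dim E^\perp$ degrees of freedom, and both are drawn afresh. If $x^\perp=0$, let $z_t$ be a fresh standard Gaussian vector.

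Given the past, $z_t$ is standard Gaussian in $\mathbb R^n$, and it says nothing about $U$ beyond $U^\top x$. Thus $z_1,\dots,z_{N+1}$ are independent standard Gaussian vectors. At query $t$ we also have $U^\top x\in E+\operatorname{span}\{z_t\}$.

Let $P_j$ be the coordinate projector onto $B_j$, and put
$$Z_j=\operatorname{span}\{P_jz_1,\dots,P_jz_{N+1}\},\qquad Z=\operatorname{span}\{e_k:k\notin B\}+Z_0+\dots+Z_q.$$
The space $Z$ is invariant under $D$ and contains every $z_t$. By induction, after $t$ products we have $E\subseteq Z+\operatorname{span}\{Dy,\dots,D^{t+1}y\}$. Therefore
$$y-U^\top\hat x\in r(D)y+Z$$
for some polynomial $r$ with $\deg r\le N+1$ and $r(0)=1$. It follows that
$$\operatorname{err}_B(\hat x)\ge\frac1{2\Delta_0}\sum_ja_jr(a_j)^2\operatorname{dist}(P_jy,Z_j)^2.$$

The space $Z_j$ is a uniformly random subspace of dimension $l=N+1$ in a space of dimension $d_j=|B_j|\ge d\ge6l$. The probability that it captures at least half of $\|P_jy\|^2$ is
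$$\Pr(\chi_l^2\ge\chi_{d_j-l}^2)\le\mathbb Ee^{(\chi_l^2-\chi_{d_j-l}^2)/4}=3^{l/2}(2/3)^{d_j/2}\le e^{-d/10},$$
where the two chi-square variables are independent. If this happens for no $j$, then
$$\operatorname{err}_B(\hat x)\ge\frac12\sum_j\omega_j\frac{|B_j|}{n_j}r(a_j)^2.$$
The claim follows from (2.4) and Lemma 1. ∎

We first apply Lemma 2 to sums of convex components.

**Theorem 1.** Let $K\le M\le m/2$, $L>0$, and $n\ge500e^Kq(q+M\ln m)$. Consider any method with $N$ gradients and $M$ inspected components. There is a sum of quadratics satisfying Assumption 2, with $\|x_*\|=R$, on which
$$f(\hat x)-f(x_*)\ge\frac1{12}\exp\big(-4q\sqrt{\lambda/\mu}\big)\,[f(0)-f(x_*)]\tag{2.5}$$
holds with probability at least $9/10$, where $\mu=LK/(4M)$.

*Proof.* Put $m_j=\lceil m\mu u_j/L\rceil$. For each coordinate $k$ with label $j$, independently choose a uniformly random set $S_k\subseteq\{1,\dots,m\}$ of size $m_j$. Let $\Xi_i$ be diagonal, with $k$th entry $m\mu u_j/m_j$ if $i\in S_k$ and zero otherwise. Then $0\preceq\Xi_i\preceq LI$ and $\lambda I+\frac1m\sum_i\Xi_i=D$. Hence the components
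$$f_i(x)=\tfrac12\langle(\lambda I+U\Xi_iU^\top)x,x\rangle-\langle b,x\rangle$$
satisfy Assumption 2, and their mean is (2.3).

For a set $\cal I$ of $M$ indices, let $B({\cal I})=\{k:S_k\cap{\cal I}=\emptyset\}$. Since $\mu\le L/4$, we have $m_j-1\le m/4$. Also, $1-x\ge3^{-3x/2}$ on $[0,2/3]$. So a coordinate with label $j$ belongs to $B({\cal I})$ with probability
$$p_j=\prod_{l=0}^{m_j-1}\Big(1-\frac M{m-l}\Big)\ge\Big(1-\frac{4M}{3m}\Big)^{m_j}\ge3^{-2Mm_j/m}\ge3^{-1-Ku_j/2}\ge\frac13e^{-Ku_j}.$$

Take $\beta=1/6$. The condition on $n$ gives $d\ge60(q+M\ln m)$, and $n_jp_j\ge2d$. By the Chernoff bound, fewer than $n_jp_j/2$ coordinates of label $j$ lie in $B({\cal I})$ with probability at most $e^{-d/4}$. Since $m^M(q+1)e^{-d/4}<1$, we can fix the sets $S_k$ so that (2.4) holds for every $B({\cal I})$.

Now draw $U$ from Haar measure. The components indexed by $\cal I$ are determined by $b$ and the columns $Ue_k$ with $k\notin B({\cal I})$. For each fixed $\cal I$, Lemma 2 therefore shows that (2.5) fails with probability at most $(q+1)e^{-d/10}$.

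A union bound over $\cal I$ covers every adviser and gives a failure probability below $1/10$. Averaging over $U$ yields a fixed instance with this property. ∎

We next turn to Assumption 1. Part b) below concerns bounded, possibly indefinite component Hessians, a case allowed in the sampling analysis of Ghadimi et al. (2017).

**Theorem 2.** Let $K\le M$ and $\mu=\frac\sigma{18}\sqrt{K/M}$. Consider any $(N,M)$-method. In each case below, there are a $\lambda$-strongly convex quadratic with $\|x_*\|=R$ and an oracle satisfying Assumption 1 such that (2.5) holds with probability at least $4/5$. The oracle samples uniformly from a finite sum.

a) If $n\ge1000e^Kq^3$, the samples can be taken positive definite.

b) If $n\ge200\cdot2^Me^Kq(q+M)$, the samples can be taken to satisfy $\|H-\nabla^2f\|\le\sigma$ and $\|H\|\le\lambda+\sigma/2$ surely.

*Proof.* The right side of (2.5) increases with $\mu$, so it suffices to prove it for some $\mu'\ge\mu$.

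a) Put $\theta=K/(10M)$ and $L=\sigma\sqrt{\theta/2}$. Use the construction of Theorem 1 with $K$ inspected components and $m=2K$. Its dimension requirement is met, and it has $\mu'=L/4\ge\mu$.

Let a sample be
$$H=\lambda I+\theta^{-1}\chi\,U\Xi_iU^\top,$$
where $i$ is uniform and $\chi$ is an independent Bernoulli variable of mean $\theta$. Then $\mathbb EH=Q$ and
$$\mathbb E\|H-Q\|^2\le\theta(L/\theta)^2+L^2\le\sigma^2.$$
This is uniform sampling from $20M$ components, of which $20M-2K$ have Hessian $\lambda I$.

By Markov's inequality, with probability at least $9/10$ no more than $K$ of the $M$ samples have $\chi=1$. On that event, a method that inspects $K$ components can simulate the given one. Applying Theorem 1 to the simulating method proves the claim.

b) Choose a rational $\delta\in[\frac12\sqrt{K/M},\sqrt{K/(2M)}]$, and use (2.3) with $\mu'=\sigma\delta/2$. Let a sample be
$$H=\lambda I+\frac\sigma2U\operatorname{diag}(\xi)U^\top,$$
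where the signs $\xi_k\in\{\pm1\}$ are independent with means $\delta u_{j(k)}$. It is unbiased and obeys the stated bounds. All probabilities are rational, so this is uniform sampling from a finite list with repetitions.

The $M$ samples assign a pattern $\pi\in\{\pm1\}^M$ to every coordinate. Let $B(\pi)$ be the set of coordinates with pattern $\pi$. At least $2^{M-1}$ patterns have $\sum_i\pi_i\ge0$. A coordinate with label $j$ receives any given one of them with probability
$$2^{-M}\prod_{i=1}^M(1+\pi_i\delta u_j)\ge2^{-M}(1-\delta^2u_j^2)^{M/2}\ge2^{-M}e^{-Ku_j}.$$

Take $\beta=2^{-M-1}$, so that $d\ge60(q+M)$. By the Chernoff bound, (2.4) holds for all these sets $B(\pi)$, except with probability $2^M(q+1)e^{-d/4}$. Condition on the signs, which are independent of the Haar matrix $U$.

Every sample is a multiple of the identity on the span of $\{Ue_k:k\in B(\pi)\}$. The samples are therefore determined by the columns $Ue_k$ with $k\notin B(\pi)$, and Lemma 2 applies to each $B(\pi)$. Its conclusions hold together, except with probability $2^M(q+1)e^{-d/10}$. Adding them over the disjoint sets $B(\pi)$ gives a relative error of at least
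$$2^{M-1}\frac\beta2\exp\big(-4q\sqrt{\lambda/\mu'}\big)=\frac18\exp\big(-4q\sqrt{\lambda/\mu'}\big).$$
The two exceptional probabilities sum to less than $1/5$. Averaging over $U$ completes the proof. ∎

**Corollary 1.** In the setting of Theorem 1 or 2, the choice $\lambda=\mu/q^2$ gives, with the same probability,
$$f(\hat x)-f(x_*)\ge\frac{\mu R^2}{24e^4q^2}.$$

*Proof.* Use (2.5) and $f(0)-f(x_*)\ge\lambda R^2/2$. ∎

Two consequences follow by taking $M=sN$ and $K=N$ in Theorem 2. First, any method that works in all dimensions has worst-case error $\Omega(\sigma R^2/(\sqrt s\,N^2))$ on convex quadratics. Second, for $\epsilon<\lambda R^2/24$ it needs
$$N\ge c\Big(\frac{\sigma}{\lambda\sqrt s}\Big)^{1/2}\ln\frac{\lambda R^2}{24\epsilon}\tag{2.6}$$
gradients to find an $\epsilon$-solution of a $\lambda$-strongly convex quadratic with probability $1/2$.

All components in our instances share the linear term $b$. The bounds therefore remain valid if the method also receives gradients or proximal maps of the sampled components.

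## 3. Accelerated Newton method with single-use samples

We now attain these bounds for general $f$, with no dependence on $n$ and no bound on $\|\nabla^2f\|$. Put $\tau=4\sigma\sqrt s$. Given a vector $g$, a number $\rho>0$ and samples $H_0,\dots,H_s$ drawn at one point, define $p_0=0$ and
$$p_i=p_{i-1}-\big(H_0+(\rho+\tau)I\big)^{-1}\big[(H_i+\rho I)p_{i-1}+g\big],\qquad h(\rho)=\frac1s\sum_{i=1}^sp_i.\tag{3.1}$$
The vector $h(\rho)$ replaces the regularized Newton step in the following method.

---

**Algorithm 1.** The accelerated Newton method with single-use samples

**Input:** $x_0$, $R$, $\sigma$, $\gamma$, an integer $s\ge1$, and $\rho_k=512\sigma/\sqrt s+36\gamma Rk^{-3/2}$.

**0.** Set $v_0=x_0$, $A_0=0$, $k=1$ and $t=0$.

**1.** Let $\alpha>0$ solve $\rho_k\alpha^2=A_t+\alpha$. Set $A'=A_t+\alpha$ and $w=(A_tx_t+\alpha v_t)/A'$.

**2.** Compute $g=\nabla f(w)$ and draw $H_0,\dots,H_s$ at $w$. If $H_0+\tau I\not\succeq0$, reject and go to Step 4. Otherwise let $\rho$ be the first of $\rho_k,2\rho_k,4\rho_k,\dots$ with $2\gamma\|h(\rho)\|\le\rho$, and set $h=h(\rho)$.

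**3.** Compute $\tilde g=\nabla f(w+h)$. Accept if
$$\|\tilde g+\rho h\|\le\tfrac\rho2\|h\|\qquad\text{and}\qquad\big(\rho=\rho_k\ \text{ or }\ 6\gamma\|h\|\ge\rho_k\big),\tag{3.2}$$
and reject otherwise.

**4.** After a rejection, keep $x_t$, $v_t$ and $A_t$ unchanged. After an acceptance, set $\theta=\rho_k/\rho$ and
$$A_{t+1}=A_t+\theta\alpha,\qquad x_{t+1}=\frac{(1-\theta)A_tx_t+\theta A'(w+h)}{A_{t+1}},\qquad v_{t+1}=v_t-\theta\alpha\tilde g.$$
If $\theta=1$, increase $k$ by one.

**5.** Increase $t$ by one and return to Step 1.

---

An iteration uses at most two gradients and $s+1$ samples. Only $H_0$ enters a linear solve; the other samples enter through matrix-vector products. The search in Step 2 makes no oracle calls, and it terminates because $h(\rho)\to0$ as $\rho\to\infty$. We call an accepted step *full* if $\theta=1$ and *damped* otherwise.

The first lemma shows that (3.1) has the residual one would expect from a Hessian with error ${\cal O}(\sigma/\sqrt s)$.

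**Lemma 3.** Let $Q=\nabla^2f(w)$ and $h_*(\rho)=-(Q+\rho I)^{-1}g$. Under Assumption 1, conditionally on any $H_0$ with $\|H_0-Q\|\le\tau/2$,
$$\mathbb E\|(Q+\rho I)h(\rho)+g\|^2\le\frac{1024\sigma^2}{s}\|h_*(\rho)\|^2.$$

*Proof.* Write $h_*=h_*(\rho)$, $W_i=H_i-Q$, $\varepsilon_i=p_i-h_*$ and $\Theta=H_0-Q+\tau I$. Then $\frac\tau2I\preceq\Theta\preceq\frac{3\tau}2I$, and (3.1) is equivalent to
$$(Q+\rho I)\varepsilon_i+\Theta(p_i-p_{i-1})+W_ip_{i-1}=0.\tag{3.3}$$
Taking the inner product with $\varepsilon_i$ and using $Q+\rho I\succeq0$, we get
$$\|\varepsilon_i\|_\Theta\le\|\varepsilon_{i-1}-\Theta^{-1}W_ip_{i-1}\|_\Theta.$$

Put $\phi_i=\mathbb E\|\varepsilon_i\|_\Theta^2+\|h_*\|_\Theta^2$, so that $\mathbb E\|p_i\|^2\le4\phi_i/\tau$. Since $W_i$ is centered and independent of $p_{i-1}$,
$$\phi_i\le\phi_{i-1}+\frac{2\sigma^2}\tau\mathbb E\|p_{i-1}\|^2\le\Big(1+\frac1{2s}\Big)\phi_{i-1}.$$
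As $\phi_0\le3\tau\|h_*\|^2$, this gives $\mathbb E\|p_i\|^2\le20\|h_*\|^2$ for all $i\le s$.

Averaging (3.3) over $i$ yields
$$(Q+\rho I)h(\rho)+g=-\frac1s\Big(\Theta p_s+\sum_{i=1}^sW_ip_{i-1}\Big).$$
The terms of the last sum are martingale differences. The $L^2$ norm of the right side is therefore at most
$$\frac{\sqrt{20}}s\Big(\frac{3\tau}2+\sigma\sqrt s\Big)\|h_*\|\le\frac{32\sigma}{\sqrt s}\|h_*\|.\qquad∎$$

**Lemma 4.** Under (1.2) and Assumption 1, each iteration of Algorithm 1 is accepted with conditional probability at least $1/2$, given the past.

*Proof.* If $g=0$, then $h=0$ and (3.2) holds, so only the test on $H_0$ matters. By Markov's inequality, $\|H_0-Q\|\le\tau/2$ with probability at least $3/4$, and then this test is passed.

Suppose now that $g\ne0$, and condition on such an $H_0$. By Lemma 3, the inequality
$$\|(Q+\rho I)h(\rho)+g\|\le\tfrac\rho8\|h_*(\rho)\|\tag{3.4}$$
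fails for $\rho=2^j\rho_k$ with probability at most $4^{-j-1}$. These bounds sum to $1/3$. With total probability at least $1/2$, (3.4) thus holds for every $j\ge0$. On this event,
$$\tfrac78\|h_*(\rho)\|\le\|h(\rho)\|\le\tfrac98\|h_*(\rho)\|.$$

For the selected $\rho$, (1.2) and (3.4) give
$$\|\tilde g+\rho h\|\le\tfrac\rho7\|h\|+\tfrac\gamma2\|h\|^2\le\tfrac\rho2\|h\|.$$
If $\rho>\rho_k$, then $2\gamma\|h(\rho/2)\|>\rho/2\ge\rho_k$. Since $\|h_*(\rho)\|\ge\frac12\|h_*(\rho/2)\|$, we obtain
$$\gamma\|h\|\ge\tfrac7{18}\gamma\|h(\rho/2)\|\ge\rho_k/6.$$
Both parts of (3.2) follow. ∎

**Theorem 3.** Let $f$ be convex, and suppose that (1.2) and Assumption 1 hold with $\|x_0-x_*\|\le R$.

a) For every $T\ge1$, with probability at least $1-e^{-T/8}$,
$$f(x_T)-f(x_*)\le{\cal O}(1)\left\{\frac{\sigma R^2}{\sqrt s\,T^2}+\frac{\gamma R^3}{T^{7/2}}\right\}.\tag{3.5}$$

b) If $f$ is $\lambda$-strongly convex and $\epsilon\le\lambda R^2/2$, then a restarted version finds an $\epsilon$-solution in an expected number of iterations at most
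$${\cal O}(1)\left\{\Big[1+\Big(\frac\sigma{\lambda\sqrt s}\Big)^{1/2}\Big]\ln\frac{\lambda R^2}\epsilon+\Big(\frac{\gamma R}\lambda\Big)^{2/7}\right\}.\tag{3.6}$$

*Proof.* Let $F=f-f(x_*)$ and $\Phi_t=A_tF(x_t)+\frac12\|v_t-x_*\|^2$, so that $\Phi_0\le R^2/2$. In an accepted step, convexity gives
$$A_{t+1}F(x_{t+1})\le(1-\theta)A_tF(x_t)+\theta A'F(w+h)$$
and
$$A'F(w+h)\le A_tF(x_t)+A'\langle\tilde g,h\rangle+\alpha\langle\tilde g,v_t-x_*\rangle.$$
Expand $\|v_{t+1}-x_*\|^2$ and use $\theta^2\alpha^2=\theta A'/\rho$. Together with (3.2), this yields
$$\Phi_{t+1}-\Phi_t\le\frac{\theta A'}{2\rho}\big(\|\tilde g+\rho h\|^2-\rho^2\|h\|^2\big)\le-\frac38\rho_kA'\|h\|^2.\tag{3.7}$$

Step 1 implies $\sqrt{A'}-\sqrt{A_t}\ge1/(2\sqrt{\rho_k})$. The sequence $A_t$ is nondecreasing, and $\rho_i\le(k/i)^{3/2}\rho_k$ for $i\le k$. Whenever the counter equals $k$, we therefore have
$$A'\ge\Big(\sum_{i=1}^k\frac1{2\sqrt{\rho_i}}\Big)^2\ge\frac{k^2}{13\rho_k}.$$
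Consequently, at any time after $k$ full steps,
$$F(x_t)\le\frac{13\rho_kR^2}{2k^2}.\tag{3.8}$$

A damped step requires $\gamma>0$ and has $\|h\|\ge\rho_k/(6\gamma)$. By (3.7), it decreases $\Phi$ by at least
$$\frac38\cdot\frac{k^2}{13}\cdot\frac{\rho_k^2}{36\gamma^2}\ge\frac{R^2}k.$$
So at most $k/2$ damped steps occur while the counter is at most $k$. It follows that $J\ge1$ accepted steps include at least $(2J-1)/3\ge J/3$ full steps.

By Lemma 4 and Hoeffding's inequality, at least $T/4$ of $T$ iterations are accepted with probability at least $1-e^{-T/8}$. Part a) now follows from (3.8).

For part b), run stage $l=0,1,\dots$ with radius $R_l=2^{-l}R$, starting from the previous output. End the stage once its number $k$ of full steps satisfies $52\rho_k\le\lambda k^2$. By (3.8), its output has error at most $\lambda R_l^2/8$, and hence lies within $R_l/2$ of $x_*$. The expected length of the stage is at most
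$$3k={\cal O}(1)\big\{1+(\sigma/(\lambda\sqrt s))^{1/2}+(\gamma R_l/\lambda)^{2/7}\big\}.$$
Summing over the stages gives (3.6). ∎

The first term of (3.5) matches Corollary 1. The noise term of (3.6) matches (2.6) when $\epsilon\le\lambda R^2/48$. The second term of (3.5) has the optimal order for exact second-order methods; see Arjevani et al. (2019) for deterministic methods and Garg et al. (2021), up to a logarithm, for randomized ones. In particular, the term $\mu R^2/T^2$ of Ghadimi et al. (2017) is optimal in the dimension-free model even when the Hessian error is unbiased and bounded.

## 4. Optimal sample sizes in finite dimension

We now show that, for quadratics, the better of two strategies is optimal in the ranges below. One strategy spends a fresh batch at every iteration. The other draws a single subsample and keeps it.

For convex components, the first strategy is accelerated variance reduction. The following bound is due to Allen-Zhu (2018); the variant below is essentially that of Zhou et al. (2018). We include the proof because we need an arbitrary epoch length.

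**Lemma 5.** Let each $f_i$ be convex with $L'$-Lipschitz gradient. With $T$ full gradients and $sT$ uniformly sampled components, one can compute $x_T$ such that
$$\mathbb E[f(x_T)-f(x_*)]\le\frac{8[f(x_0)-f(x_*)]+6L'\|x_0-x_*\|^2/s}{T^2}.$$

*Proof.* Start with $z=x_0$. In epoch $t\ge0$, put $\theta=2/(t+4)$ and repeat the following $s$ times, with a fresh index $i$ each time:
$$w=(1-\theta)x_t+\theta z,\qquad v=\nabla f(x_t)+\nabla f_i(w)-\nabla f_i(x_t),\qquad z^+=z-\frac v{3L'\theta}.$$
Let $x_{t+1}$ be the mean of the $s$ points $w^+=(1-\theta)x_t+\theta z^+$.

Write $F=f-f(x_*)$ and ${\cal D}=f(x_t)-f(w)-\langle\nabla f(w),x_t-w\rangle\ge0$. Convexity and smoothness of the components give $\mathbb E\|v\|^2\le\|\nabla f(w)\|^2+2L'{\cal D}$. Using smoothness and then convexity of $f$, we obtain
$$\begin{aligned}\mathbb EF(w^+)+\tfrac{3L'\theta^2}2\big(\mathbb E\|z^+-x_*\|^2-\|z-x_*\|^2\big)&\le F(w)-\theta\langle\nabla f(w),z-x_*\rangle+\tfrac49{\cal D}\\&\le(1-\theta)[F(x_t)-{\cal D}]+\tfrac49{\cal D}\le(1-\theta)F(x_t).\end{aligned}$$
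Average this over the epoch and divide by $\theta^2$. The resulting inequalities telescope, because $(1-\theta)/\theta^2\le(t+3)^2/4$, and the claim follows. ∎

In the next theorem, the *minimax error* is the infimum of the errors that one method can guarantee with probability at least $1/2$ on every instance of the stated class.

**Theorem 4.** Let $M\ge N\ge12$.

a) Consider convex quadratics with $\|x_0-x_*\|\le R$ and oracles satisfying Assumption 1. If $n\ge(30N)^6$, the minimax error of $(N,M)$-methods lies between $c\mu R^2/N^2$ and $C\mu R^2/N^2$, where
$$\mu=\sigma\sqrt{\min\{N,\ln n\}/M}.$$

b) Consider sums of quadratics satisfying Assumption 2, with $m\ge2M$ and $n\ge(10^4NM\ln m)^2$. Suppose that
$$\mu=L\min\{N,\ln n\}/M\ge\lambda>0.$$
Then the minimax relative error lies between $c\exp(-CN\sqrt{\lambda/\mu})$ and $C\exp(-cN\sqrt{\lambda/\mu})$. Uniform sampling attains the upper bound.

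*Proof.* For the lower bounds, take $K=\min\{N,\lfloor\frac12\ln n\rfloor\}$. Then
$$K\ge\tfrac13\min\{N,\ln n\},\qquad q\le3N,\qquad e^K\le\sqrt n.$$
The assumptions on $n$ now imply those of Theorem 2 a) and Theorem 1, respectively. Corollary 1 gives the lower bound in a), and (2.5) gives the one in b).

*Upper bound in a).* If $N\le\ln n$, apply Theorem 3 a) with $\gamma=0$, $T=\lfloor N/2\rfloor$ and $s=\lfloor M/T\rfloor-1\ge M/(3T)$.

If $N>\ln n$, let $Q=\nabla^2f$ and let $\bar H$ be the mean of all $M$ samples. For fixed symmetric matrices $W_i$ and independent random signs $\xi_i$,
$$\mathbb E\Big\|\sum_i\xi_iW_i\Big\|\le\sqrt{2\ln(2n)}\,\Big\|\sum_iW_i^2\Big\|^{1/2}$$
(Tropp, 2015, Chapter 4). By symmetrization and Markov's inequality, with probability at least $1/2$,
$$\|\bar H-Q\|\le\delta:=6\sigma\sqrt{\ln(2n)/M}.$$
Run Algorithm 1 with $\rho_k\equiv2\delta$, and replace the search in Step 2 by $\rho=2\delta$ and $h=-(\bar H+2\delta I)^{-1}g$. Then $\tilde g+\rho h=(Q-\bar H)h$, so every step is full and $A_T\ge T^2/(8\delta)$. By (3.7), the error after $T=\lfloor N/2\rfloor$ iterations is at most $4\delta R^2/T^2$.

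*Upper bound in b).* If $N\le\ln n$, use Lemma 5 with $s=\lfloor M/N\rfloor$ and $L'=L+\lambda$, so that $L'/s\le4\mu$. By strong convexity, $\lceil11\sqrt{\mu/\lambda}\rceil$ epochs halve the expected error. Restarting and applying Markov's inequality gives the claim.

If $N>\ln n$, let $\bar H$ be the mean of $M$ uniformly sampled component Hessians $H_i$, and put $\nu=10L\ln(4n)/M$. The matrices
$$Y_i=(Q+\nu I)^{-1/2}(H_i-Q)(Q+\nu I)^{-1/2}$$
are centered, with $\|Y_i\|\le L/\nu$ and $\mathbb EY_i^2\preceq(L/\nu)I$. The matrix Bernstein inequality (Tropp, 2015, Chapter 6) gives
$$\Pr\Big(\Big\|\frac1M\sum_iY_i\Big\|\ge\frac12\Big)\le2n\exp\Big(-\frac{3M\nu}{28L}\Big)\le\frac12.$$
Outside this event, $\frac12(Q+\nu I)\preceq\bar H+\nu I\preceq\frac32(Q+\nu I)$. Preconditioning by $\bar H+\nu I$ then leaves a condition number $\kappa\le3(1+\nu/\lambda)\le63\mu/\lambda$. The conjugate gradient method reaches relative error $4\exp(-4(N-1)/\sqrt\kappa)$ with $N$ gradients, which completes the proof. ∎

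Theorem 4 shows that, in its range, keeping old samples improves the worst-case order only when the number of iterations exceeds the order of $\ln n$. It also shows that the exponential dimension needed for the choice $K=N$ in Section 2 cannot be avoided.

Part b) bears on the trade-off of Jin et al. (2025). For $\alpha\ge\lambda$, they use $\tilde{\cal O}(\sqrt{\alpha/\lambda})$ full gradients and $\tilde{\cal O}(L/\alpha)$ components. Within the range of part b), reducing the error by a sufficiently large constant factor with $N=\sqrt{\alpha/\lambda}$ gradients requires
$$M=\Omega\big((L/\alpha)\min\{N,\ln n\}\big).$$
Their trade-off is thus optimal up to logarithms in that range, and it cannot be made independent of the dimension. Non-uniform sampling, as in Xu et al. (2016), does not change this worst case.

## 5. Conclusion

We have determined the dimension-free cost of unbiased Hessian noise in convex optimization with exact gradients, and we have given a method that attains it. For quadratics in at least polynomial dimension, we have also found the dependence on $n$, which enters only through $\min\{N,\ln n\}$.

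Three questions remain open here. For uniformly bounded indefinite noise, our matching lower bound needs dimension exponential in $M$, and we have not determined the rate below that threshold. The sharp finite-dimensional upper bounds are proved only for quadratics. Finally, our hard components have high rank, so the results do not describe linear models, whose component Hessians have rank one.
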